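# Doubly robust causal inference from short questionnaires: how many covariates must a designed survey share with a non-probability sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the average treatment effect (ATE) that combine electronic health records (EHR) with a probability survey need the survey to record every candidate adjustment variable. With thousands of candidates, no survey can. We study how many of the $d$ covariates each of $m$ respondents must be asked when the questionnaire is designed from the EHR data. Suppose the covariates follow a known directed acyclic graph, and either selection or the conditional treatment effect is determined by an unknown set of $s$ covariates, ancestors included. The other function may depend arbitrarily on all $d$. We construct a randomized split questionnaire with $O(s^2\log m)$ items that estimates the ATE at the root-$m$ rate, however large $d$ is. With any larger order of items, the estimator is asymptotically at least as precise as averaging the true conditional effect over a survey that records everything. Order $s^2$ items are necessary, even for fully adaptive interviews. For fixed $s$, the shortest adequate length is of order $m$ for a common questionnaire, $\log m$ for a split questionnaire, and $1$ for a sequential survey. One hidden common cause of the covariates can raise all three to order $m$. We also give doubly robust confidence intervals when the design is learned from a finite EHR sample.

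## 1 Introduction

EHR databases contain treatments, outcomes and a very large number of covariates, but patients enter them by an unknown mechanism. To carry a causal conclusion to a target population, analysts borrow the covariate distribution from a probability survey. Doubly robust (DR) estimators do this consistently if either the outcome models or the weighting models are correct (Chen et al., 2020; Yang et al., 2020). Du et al. (2024) developed such an estimator of the ATE for many covariates by penalizing the bias-reduced equations of Vermeulen and Vansteelandt (2015).

These methods select variables after the survey has recorded all of the candidates. In practice the survey is the narrower source: the application of Du et al. (2024) rests on eleven shared covariates. They name the need for identical covariates as a limitation and leave integration with different covariate sets open. The difficulty appears circular. The EHR data do not reveal which variables drive selection, and the survey can reveal this only for variables it asks about.

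Several lines of work address parts of the problem. Egami and Hartman (2021) use the source data to find a small separating set, starting from a specified set of selection variables. Zeng et al. (2023) derive efficient estimators when a given subset of covariates is assumed to suffice. Colnet et al. (2022) give sensitivity analyses for when it does not. Kim et al. (2022) construct an imputation that is valid for a whole class of selection models, but every covariate it uses must be observed in the target sample. Split questionnaires (Raghunathan and Grizzle, 1995) and regression with few observed attributes (Hazan and Koren, 2012) shorten each record, at a cost in precision that grows with $d$. Distributions that differ from a reference through a few coordinates have been studied as junta distributions (Aliakbarpour et al., 2016), using complete records. We know of no earlier result giving root-$m$ inference from a short questionnaire when the selection variables are unknown and the effect depends on arbitrarily many covariates.

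We make three contributions. First, we show that the selection variables need not be found. A covariate that explains little effect heterogeneity need only be asked of a few respondents, and the required fractions have a sum free of $d$. Second, we give DR confidence intervals when the design is learned from a finite EHR sample. Third, we prove lower bounds on questionnaire length. They are sharp for fixed $s$, and sharp up to a factor $\log m$ for growing $s$.

Section 2 presents the design and the estimator, and Section 3 discusses computation. Section 4 states the theory and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Proposed method

Let $Y\in[0,1]$ be the outcome, $T$ a binary treatment, and $X=(X_1,\dots,X_d)$ covariates with finitely many levels. Write $X_V=(X_j)_{j\in V}$. The indicator $I_B$ marks selection into the non-probability sample $B$. Let $P$ be the law of $X$ in the target population, and $Q$ its law given $I_B=1$. The probability sample $A$ consists of $m$ independent draws from $P$, independent of $B$. Each respondent answers at most $k$ items (**Table 1**).

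**Table 1.** Structure of the two data sources.

| Sample | Covariate law | Covariates recorded | $T$ and $Y$ |
|---|---|---|---|
| Probability sample $A$ | $P$ | at most $k$ per respondent | unobserved |
| Non-probability sample $B$ | $Q$ | all $d$ | observed |

We distinguish three nested types of protocol. Each may be randomized and may use sample $B$.

- A *common* questionnaire asks everyone the same items, chosen before fieldwork.
- A *split* questionnaire assigns each respondent a set of items before fieldwork.
- A *sequential* protocol chooses each question using all earlier answers, including those of the current respondent.

### 2.1 Identification

The parameter of interest is $\theta=E\{Y(1)-Y(0)\}$. Let $g_1(X)$ and $g_0(X)$ be the outcome regressions for treated and control units in $B$, and put $g=g_1-g_0$. Let $\pi_T(X)$ be the treatment probability in $B$, and let
$$r(X)=\frac{dP}{dQ}(X)=\frac{\Pr(I_B=1)}{\Pr(I_B=1\mid X)}.$$

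**Assumption 1.**

(a) $Y=Y(T)$.

(b) $\{Y(0),Y(1)\}\perp T\mid X,I_B=1$, and $0<\pi_T<1$.

(c) $\{Y(0),Y(1)\}\perp I_B\mid X$, and $r\le L$ for a known constant $L\ge2$.

Inner products and norms are those of $L^2(Q)$, and $\lesssim$ hides constants depending only on $L$. Under Assumption 1,
$$\theta=E_Pg=\langle r,g\rangle,\qquad |g|\le1,\qquad\|r\|^2\le L.$$
For any function $f$, write $f_U=E_Q(f\mid X_U)$.

**Assumption 2.** $Q$ factorizes according to a known directed acyclic graph: $Q(x)=\prod_jQ(x_j\mid x_{\mathrm{pa}(j)})$.

A set is *ancestral* if it contains the parents of each of its members. Unions and intersections of ancestral sets are ancestral. Let $\mathcal A_s$ be the family of ancestral sets of size at most $s$, where $s\ge1$, and define
$$\Delta_s=\min_{S\in\mathcal A_s}\|r-r_S\|\,\|g-g_S\|.$$
This product expresses double robustness. It vanishes if selection depends only on some $S\in\mathcal A_s$, whatever $g$ is. It also vanishes if the conditional effect depends only on such a set, whatever $r$ is.

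**Remark 1.** Independent covariates correspond to the empty graph, in which every set is ancestral. If each covariate has at most $b$ ancestors, counting itself, then any $s_0$ covariates lie in a member of $\mathcal A_{bs_0}$. Neither the strength of dependence nor the number of children is restricted, so age and sex may influence every other covariate.

### 2.2 Existing estimators

Until Section 2.5 we treat $Q$ and $g$ as known, which represents a very large sample $B$. With a complete survey, the outcome regression and DR estimators then reduce to $m^{-1}\sum_ig(X_i)$, whose variance is $\mathrm{Var}_P(g)/m$.

If the survey records only $X_V$, the natural replacement is $m^{-1}\sum_i g_V(X_i)$. Its bias is $-\langle r-r_V,\,g-g_V\rangle$. When many covariates modify the effect, any short list $V$ omits some of them, and selection may act on those.

### 2.3 Designing the questionnaire

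Under Assumption 2, every function has an orthogonal decomposition indexed by ancestral sets (Lemma S1):
$$f=\sum_Jf^J,\qquad f_U=\sum_{J\subseteq U}f^J\quad\text{for ancestral }U. \tag{1}$$
The component $f^J$ is a function of $X_J$. For the empty graph this is the ANOVA decomposition (Efron and Stein, 1981). Put $w_J=\|g^J\|^2$, so that $\sum_Jw_J\le1$.

We call the members of $\mathcal A_{2s}$ *modules*. For a distribution $\nu$ on modules, let $p_J=\nu\{V:J\subseteq V\}$ and $p_j=p_{\{j\}}$. We choose $\nu$ to maximize
$$\sum_{J\in\mathcal A_{2s}}w_J\log p_J. \tag{2}$$
Here and in every sum involving $p_J$, terms with $w_J=0$ are omitted. The maximizer satisfies (Lemma S2)
$$\sum_{J\subseteq U}\frac{w_J}{p_J}\le1\qquad\text{for every }U\in\mathcal A_{2s}. \tag{3}$$
Thus one design controls the variance for all candidate adjustment sets at once. Inequality (3) is an optimality condition of the kind used by Kiefer and Wolfowitz (1960) and Cover (1984).

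Let $k\ge5s$ and $t=\lfloor k/(5s)\rfloor$. We next build a *core* $C$ that everyone is asked. Start from $C=\{j:p_j\ge1/t\}$. While some $S\in\mathcal A_s$ has $\|g_{C\cup S}-g_C\|^2>1/t$, replace $C$ by $C\cup S$. This is an energy-increment step in the style of Frieze and Kannan (1999).

The core is ancestral, because a module containing a covariate also contains its parents. The initial set has at most $2st$ members, since $\sum_jp_j\le2s$. Each addition raises $\|g_C\|^2\le1$ by more than $1/t$, so the final core has $|C|\le3st$.

Respondent $i$ answers the core and $t$ independent modules $V_{i1},\dots,V_{it}\sim\nu$. This is at most $5st\le k$ items.

### 2.4 Estimating the ATE

For $U\in\mathcal A_{2s}$, let
$$h(U)=\sum_{J\subseteq U,\ J\not\subseteq C}E_Pg^J$$
be the contribution of $U$ that the core misses. Respondent $i$ supplies the unbiased estimate
$$Z_i(U)=\frac1t\sum_{l=1}^t\ \sum_{J\subseteq U\cap V_{il},\ J\not\subseteq C}\frac{g^J(X_i)}{p_J}.$$
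Let $\hat h(U)$ be the average of the $Z_i(U)$ after clipping each to $[-\lambda,\lambda]$, where $\lambda^2=m/\{ts\log(mk)\}$.

Adding the corrections for all covariates would accumulate too much noise, so we keep only one sparse correction. Define
$$D=\{j:p_j\ge1/(mt)\},\qquad\mathcal S=\{U\in\mathcal A_s:U\subseteq D\}.$$
We choose the set whose correction changes least when it is enlarged:
$$\hat S\in\arg\min_{U\in\mathcal S}\ \max_{U'\in\mathcal S}\big|\hat h(U\cup U')-\hat h(U)\big|. \tag{4}$$
Comparisons of this kind appear in Cai and Low (2004) and Goldenshluger and Lepski (2011). Our estimator is
$$\hat\theta=\frac1m\sum_{i=1}^mg_C(X_i)+\hat h(\hat S). \tag{5}$$

### 2.5 Extension to a finite non-probability sample

Now let $B$ consist of $2n$ independent records, with $Q$ and $g$ unknown. From the first half, compute fits $\hat g_0,\hat g_1$ with values in $[0,1]$ and $\hat\pi_T$ with values in $[1/L,1-1/L]$. We require that $\hat g=\hat g_1-\hat g_0$ involve at most $k$ covariates. Penalized regression models are the natural choice. The selection working model is a class $\mathcal R$ of candidates for $r$, and it is never fitted.

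Let $\mathbb Q_n$ denote the average over the second half, and put
$$\Gamma=\hat g(X)+\frac{T\{Y-\hat g_1(X)\}}{\hat\pi_T(X)}-\frac{(1-T)\{Y-\hat g_0(X)\}}{1-\hat\pi_T(X)}.$$
Let $K$ be the largest number of cells in a table of $(X_j,X_{\mathrm{pa}(j)})$, and let $\ell=\log(dKn)$. Given a tolerance $\varepsilon$, we proceed as follows.

*Step 1.* If $\sup_{\rho\in\mathcal R}|\mathbb Q_n\{\rho(\Gamma-\hat g)\}|\le\varepsilon$, ask everyone the covariates in $\hat g$ and report the survey mean of $\hat g$.

*Step 2.* Otherwise, tabulate each $(X_j,X_{\mathrm{pa}(j)})$ in the second half and add $\ell$ to every cell count. Multiply the resulting conditional distributions to obtain $\hat Q$. Choose
$$\tilde g\in\arg\min_{|f|\le1}\ \sup_{\rho\in\mathcal R}\big|E_{\hat Q}(\rho f)-\mathbb Q_n(\rho\Gamma)\big|, \tag{6}$$
and apply Sections 2.3 and 2.4 with $(\hat Q,\tilde g)$ in place of $(Q,g)$.

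The function $\tilde g$ need not be close to $g$. It only has to respond to each candidate selection mechanism as $g$ does, an idea taken from Kim et al. (2022).

## 3 Computation

The components are obtained recursively from $g^J=g_J-\sum_{J'\subsetneq J}g^{J'}$. Problem (2) is concave and is an instance of the log-optimal portfolio problem. It can therefore be solved by the update of Cover (1984),
$$\nu(V)\leftarrow\nu(V)\,\frac{\sum_{J\subseteq V}w_J/p_J}{\sum_{J\in\mathcal A_{2s}}w_J}.$$
For independent covariates and an additive $g$ with more than $2s$ nonzero terms, the solution is $p_j=\min(1,cw_{\{j\}})$, with $c$ chosen so that $\sum_jp_j=2s$. Items are then sampled in proportion to the effect heterogeneity that they explain.

**Algorithm 1.**

1. Compute $w_J$ for $J\in\mathcal A_{2s}$ and maximize (2).
2. Construct the core $C$.
3. Ask each respondent $C$ and $t$ random modules.
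4. Select $\hat S$ by (4) and return (5).

There can be up to $(d+1)^{2s}$ modules, and (6) is a convex program over all bounded functions of $X$. Our results concern the information that the survey must supply. We do not claim that the procedure runs in polynomial time.

## 4 Asymptotic properties

### 4.1 Properties of the DR estimator

**Theorem 1.** *Under Assumptions 1 and 2, let $m\ge2$ and $k\ge5s$. For every $d$, the estimator (5) satisfies*
$$\hat\theta-\theta=\frac1m\sum_{i=1}^m\{g_C(X_i)-E_Pg_C\}+R,\qquad E|R|\le3\Delta_s+c_L\sqrt{\frac{s^2\log(mk)}{mk}},$$
*where $c_L$ depends only on $L$. If $\Delta_s=0$, then also*
$$\mathrm{sd}_P(g_C)\le\mathrm{sd}_P(g)+\sqrt{L/t}.$$

When $\Delta_s=0$ and $s\le m$, a length of order $s^2\log m$ therefore gives the root-$m$ rate. With any larger order, the remainder is negligible and the asymptotic variance is at most that of the complete survey in Section 2.2. The dimension $d$ may far exceed $mk$, in which case most covariates are asked of nobody.

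In the asymptotic statements, everything except $L$ may vary with $m$. Let $\hat\sigma$ be the sample standard deviation of the $g_C(X_i)$.

**Corollary 1.** *Suppose $m\to\infty$, $s^2\log(mk)=o(k)$ and $\Delta_s=o(m^{-1/2})$. For every $\eta>0$, the interval $\hat\theta\pm(1.96\,\hat\sigma+\eta)/\sqrt m$ has asymptotic coverage at least 95%. If $\mathrm{sd}_P(g_C)$ is bounded away from zero, then $\sqrt m(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}N(0,1)$.*

**Remark 2.** Some dependence with many ancestors is also covered. Suppose $X_1,\dots,X_d$ is a Markov chain under $Q$. Suppose that at each step some level is reached from every state with probability at least a constant $c>0$. If $r$ depends on any $s$ covariates, then root-$m$ inference is possible once $k/\{s^2\log^3(ms)\}\to\infty$ (Section S1.3).

We now turn to a finite sample $B$. Fix a sequence $\delta$. We call the *outcome models correct* if $\|\hat g_0-g_0\|+\|\hat g_1-g_1\|\le\delta$ with probability tending to one. We call the *weighting models correct* if $r\in\mathcal R$ and $\|\hat\pi_T-\pi_T\|\le\delta$ with probability tending to one.

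**Assumption 3.** As $m\to\infty$:

(a) Each $\rho\in\mathcal R$ takes values in $[0,L]$ and is a function of $X_S$ for some $S\in\mathcal A_s$. The class has a $1/n$-net in the supremum norm of size at most $e^H$, where $H\ge1$.

(b) $s^2\log(mk)=o(k)$, $\ m(H+kK\ell)=o(n)$, and $\delta=o(m^{-1/2})$.

(c) $\varepsilon=o(m^{-1/2})$, and $\varepsilon_0:=\delta+\{(H+s^2K\ell)/n\}^{1/2}=o(\varepsilon)$.

Part (b) ensures that a tolerance satisfying (c) exists. A logistic selection model with bounded slopes has $H=O(sK\ell)$. Sparse regressions typically have $\delta^2$ of order $s\log d/n$. For such models with bounded $K$, the requirement on sample $B$ is $n\gg mk\log(dn)$.

**Theorem 2.** *Under Assumptions 1–3, suppose that either the outcome models or the weighting models are correct. Then the estimator of Section 2.5 satisfies*
$$\hat\theta-\theta=\frac1m\sum_{i=1}^m\{f(X_i)-E_Pf\}+o_p(m^{-1/2}).$$
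*Here $f=\hat g$ under Step 1 and $f=E_{\hat Q}(\tilde g\mid X_C)$ under Step 2. The interval of Corollary 1, computed from $f$, has asymptotic coverage at least 95%. If the outcome models are correct, then $\mathrm{sd}_P(f)=\mathrm{sd}_P(g)+o_p(1)$.*

The misspecified fits are not assumed to converge to any limit.

### 4.2 The shortest adequate questionnaire

Interviewing in waves removes the dependence of the length on $m$.

**Theorem 3.** *Under Assumptions 1 and 2, let $Q$ and $g$ be known, $m\ge16$ and $k\ge1000\,s4^s$. There are a sequential protocol and an estimator such that, for every $P$ with $\Delta_s=0$,*
$$\Pr\big(|\hat\theta-\theta|>c_L/\sqrt m\big)\le0.05.$$

The lower bounds also let the analyst know $Q$ and $g$, so they hold for any size of sample $B$. Let $\mathcal P_s$ be the set of laws $P$ for which $1/2\le r\le2$ and $r$ depends on at most $s$ covariates.

**Theorem 4.** *There are absolute constants $c,c_0>0$ such that the following holds for $m\ge c_0$ and $k\ge s$. In each case below there exist $d$, $Q$ and $g$ for which every protocol of the stated type and every estimator satisfy*
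$$\sup_{P\in\mathcal P_s}\Pr\big(|\hat\theta-\theta|\ge c\,\epsilon\big)\ge1/4.$$

*(a) Sequential protocols and independent covariates, if $s\le\sqrt m$ and $x=s/\sqrt k\ge c_0$: $\ \epsilon=\{x/(m\log x)\}^{1/2}$.*

*(b) Split questionnaires and independent covariates: $\ \epsilon=\{s\log m/(mk)\}^{1/2}$.*

*(c) Common questionnaires and independent covariates: $\ \epsilon=(s/k)^{1/2}$.*

*(d) Sequential protocols, with covariates that form independent blocks of size $s$ given one unrecorded binary variable: $\ \epsilon=\{s/(mk)\}^{1/4}$.*

An analyst who knew the selection variables would need $s$ items. Part (a) shows that not knowing them raises this to at least order $s^2$. Its proof uses only log-linear selection probabilities, the limits of logistic ones as the sampling fraction tends to zero. Part (d) shows that the restriction to ancestral sets in Theorem 1 cannot simply be dropped.

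**Remark 3.** A common questionnaire with $sm$ items suffices on $\mathcal P_s$ for every $Q$. Run the greedy step of Section 2.3 from $C=\emptyset$, over all sets of size at most $s$, with threshold $1/m$. Then $|C|\le sm$. If $r=r_S$, the survey mean of $g_C$ has absolute bias $|\langle r,g_{C\cup S}-g_C\rangle|\le\sqrt{L/m}$.

**Table 2** collects these results.

**Table 2.** Order of the smallest $k$ giving error $O(m^{-1/2})$ with probability 0.95 on $\mathcal P_s$, in the worst case over $d$, $Q$ and $g$. The first three rows require the selection variables to lie in a member of $\mathcal A_s$.

| Protocol | Fixed $s$ | Growing $s\le\sqrt m$ |
|---|---|---|
| Common | $m$ | $sm$ |
| Split | $\log m$ | between $s^2+s\log m$ and $s^2\log m$ |
| Sequential | $1$ | between $s^2$ and $s^2\log m$ |
| Any type, unrestricted dependence | $m$ | $sm$ |

## 5 Conclusion

A reference survey need not share all the covariates of the database that it corrects, even when the selection variables are unknown and every covariate modifies the treatment effect. If selection has few ancestors, a short core and a few random modules give the first-order precision of a complete survey. Varying the questions across respondents is essential: for fixed $s$, it reduces the required length from order $m$ to order $\log m$.

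The method applies to a survey or supplement that is yet to be fielded, and the design is specific to one treatment and outcome. It uses a known covariate graph and a non-probability sample much larger than the survey. We have not studied clustered sampling or numerical performance. Two questions remain open: whether $O(s^2)$ items suffice for a sequential survey when $s$ grows, and for which models the design can be computed in polynomial time.

# Supplementary materials

## S1 Proof of theorems

### S1.1 Two lemmas

The first lemma rests on the lattice conditional independence studied by Andersson and Perlman (1993).

**Lemma S1.** *Under Assumption 2, there are mutually orthogonal projections $f\mapsto f^J$, indexed by ancestral sets, that satisfy (1). Each $f^J$ is a function of $X_J$.*

*Proof.* Let $U,V$ be ancestral. The law of $X_{U\cup V}$ is $\prod_{j\in U\cup V}Q(x_j\mid x_{\mathrm{pa}(j)})$, which is a function of $x_U$ times a function of $x_V$. Hence $X_U\perp X_V\mid X_{U\cap V}$, and the projections $\Pi_Uf=f_U$ satisfy $\Pi_U\Pi_V=\Pi_{U\cap V}$.

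These projections commute, so $L^2(Q)$ is the orthogonal sum of their joint eigenspaces. On one eigenspace, consider the family of ancestral sets $U$ for which $\Pi_U$ acts as the identity. It contains $\{1,\dots,d\}$, and it is closed under intersections and ancestral supersets. It therefore equals $\{U:U\supseteq J\}$ for a unique ancestral $J$.

Let $f^J$ be the projection of $f$ on the eigenspace labelled $J$, or zero if there is none. Then $\Pi_Uf^J=1\{J\subseteq U\}f^J$, which gives both claims. ∎

**Lemma S2.** *A maximizer of (2) exists and satisfies (3).*

*Proof.* The objective is upper semicontinuous on a simplex and finite at the uniform distribution. So a maximizer $\nu$ exists, and it has $p_J>0$ for every term of (2). The derivative at $\nu$ towards the point mass at $U$ is nonpositive:
$$\sum_{J\in\mathcal A_{2s}}w_J\,\frac{1\{J\subseteq U\}-p_J}{p_J}\le0.$$
Hence $\sum_{J\subseteq U}w_J/p_J\le\sum_Jw_J\le1$. ∎

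### S1.2 Proof of Theorem 1

*Second moments.* Fix $U\in\mathcal A_{2s}$. Given $X_i$, the variable $Z_i(U)$ averages $t$ independent terms, each with mean $\sum_{J\subseteq U,J\not\subseteq C}g^J(X_i)$. Hence $EZ_i(U)=h(U)$. By $r\le L$ and orthogonality under $Q$,
$$EZ_i(U)^2\le L\sum_{J\subseteq U,\ J\not\subseteq C}\Big(w_J+\frac{w_J}{tp_J}\Big).$$
If $J\not\subseteq C$, then $p_J<1/t$, so $w_J\le w_J/(tp_J)$. By (3), $EZ_i(U)^2\le v:=2L/t$.

*Uniform error.* The set $D$ is ancestral and $|D|\le2smt<mk$. So it has at most $N=(mk)^{2s}$ subsets of size at most $2s$. Let
$$e=\max\{|\hat h(U)-h(U)|:U\in\mathcal A_{2s},\ U\subseteq D\}.$$
Clipping changes each mean by at most $v/\lambda$. The maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2) then gives
$$Ee\lesssim\frac v\lambda+\sqrt{\frac{v\log(2N)}m}+\frac{\lambda\log(2N)}m\lesssim\sqrt{\frac{s\log(mk)}{mt}}. \tag{S1}$$

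*Approximation.* Let $S$ attain $\Delta_s$, and put $S'=S\cap D\in\mathcal S$. Write $a_J=E_Pg^J=\langle r^J,g^J\rangle$, so that $\theta=\sum_Ja_J$. By Cauchy–Schwarz and (1),
$$\sum_{J\not\subseteq S}|a_J|\le\Delta_s. \tag{S2}$$

The difference $\theta-E_Pg_C-h(S')$ is the sum of $a_J$ over the sets $J$ contained in neither $C$ nor $S'$. Those with $J\not\subseteq S$ contribute at most $\Delta_s$. The others have $J\subseteq S$ and $J\not\subseteq D$, hence $p_J<1/(mt)$. By (3), their weights $w_J$ sum to at most $1/(mt)$. Since $\|r\|^2\le L$,
$$|\theta-E_Pg_C-h(S')|\le\Delta_s+\sqrt{L/(mt)}. \tag{S3}$$

*Selection.* Let $U\in\mathcal A_{2s}$ with $S'\subseteq U\subseteq D$. A subset of $U$ that is not contained in $S'$ is not contained in $S$. So (S2) gives $|h(U)-h(S')|\le\Delta_s$.

The criterion in (4) is therefore at most $2e+\Delta_s$ at $S'$, and hence also at $\hat S$. It follows that
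$$|\hat h(\hat S)-h(S')|\le|\hat h(\hat S)-\hat h(\hat S\cup S')|+e+|h(\hat S\cup S')-h(S')|\le3e+2\Delta_s.$$
Together with (S3), this gives $|R|\le3e+3\Delta_s+\sqrt{L/(mt)}$. The bound on $E|R|$ follows from (S1) and $t\ge k/(10s)$.

*Variance.* If $\Delta_s=0$, then $r=r_S$ or $g=g_S$. In both cases $g_{C\cup S}=E_P(g\mid X_{C\cup S})$ almost surely under $P$, so $\mathrm{sd}_P(g_{C\cup S})\le\mathrm{sd}_P(g)$. The stopping rule for the core gives $E_P(g_{C\cup S}-g_C)^2\le L/t$. The triangle inequality completes the proof. ∎

### S1.3 Proof of Corollary 1 and Remark 2

By Theorem 1, $\sqrt mR\to0$ in probability. Every subsequence has a further subsequence along which $\mathrm{sd}_P(g_C)$ converges to some $\sigma$. Since $|g_C|\le1$, along it $\hat\sigma\to\sigma$ in probability, and $\sqrt m(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2)$ by Lindeberg's theorem. Both claims of Corollary 1 follow, with the term $\eta$ covering the case $\sigma=0$.

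For Remark 2, write $X_j=\xi_j(X_{j-1})$, with $X_0$ fixed. Under $Q$ the $\xi_j$ can be taken to be independent random maps, each constant with probability at least $c$. Under $P$, give $\xi$ the density $r\{X(\xi)\}$ with respect to this product law.

Given $X$, the $\xi_j$ are independent under both laws. The conditional law of $\xi_j$ is known and depends only on $(X_{j-1},X_j)$. The analyst can therefore generate any $\xi_j$ after two questions. We apply Theorem 1 to $\xi$, with the empty graph and $\lfloor k/2\rfloor$ items.

Outside an event of $Q$-probability $s(1-c)^b$, each of the $s$ selection variables is determined by its last $b$ maps. Hence $\Delta_{sb}\le L\{s(1-c)^b\}^{1/2}$, which is at most $L/m$ for some $b=O\{\log(ms)\}$. Corollary 1, with $sb$ in place of $s$, gives the claim. ∎

### S1.4 Proof of Theorem 2

Condition on the first half of $B$. Direct calculation gives
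$$E(\Gamma\mid X)-g=(\pi_T-\hat\pi_T)\Big(\frac{g_1-\hat g_1}{\hat\pi_T}+\frac{g_0-\hat g_0}{1-\hat\pi_T}\Big).$$
Under either hypothesis, this has norm at most $2L\delta$ with probability tending to one. Since $|\Gamma|\le1+L$, Hoeffding's inequality and a union bound over the net yield
$$\sup_{\rho\in\mathcal R}|\mathbb Q_n(\rho\Gamma)-\langle\rho,g\rangle|+\sup_{\rho\in\mathcal R}|\mathbb Q_n(\rho\hat g)-\langle\rho,\hat g\rangle|=O_p(\varepsilon_0). \tag{S4}$$

*Step 1.* Suppose the outcome models are correct. With probability tending to one, $|\langle\rho,g-\hat g\rangle|\le L\delta$ for every $\rho\in\mathcal R\cup\{r\}$. By (S4), Step 1 is then taken with probability tending to one. Its bias is at most $L\delta$, and $E_P(\hat g-g)^2\le L\delta^2$.

Suppose instead that the weighting models are correct and Step 1 is taken. Then (S4) at $\rho=r$ bounds the bias by $\varepsilon+O_p(\varepsilon_0)$. The expansion holds in both cases. It remains to treat Step 2 when $r\in\mathcal R$.

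*Accuracy of $\hat Q$.* Let $q$ be a probability vector and $q'$ a nonnegative vector with total $z>0$. Since $\log z\le z-1$,
$$\mathrm{KL}(q\,\|\,q'/z)\le\sum_c\{q_c\log(q_c/q'_c)-q_c+q'_c\}. \tag{S5}$$
Each summand lies between $0$ and $(q_c-q'_c)^2/q'_c$.

Consider the table of $(X_j,X_{\mathrm{pa}(j)})$, with cell probabilities $q_c$ and counts $N_c$, and put $q'_c=(N_c+\ell)/n$. By Bernstein's inequality, with probability at least $1-2/n$, every cell of every table satisfies $|N_c-nq_c|\le\sqrt{2nq_c\ell}+\ell$. We work on this event.

There $q'_c\gtrsim q_c+\ell/n$ and $(q_c-q'_c)^2\lesssim(\ell/n)(q_c+\ell/n)$. By (S5) and the chain rule, for every $j$,
$$E_Q\,\mathrm{KL}\{Q(\cdot\mid X_{\mathrm{pa}(j)})\,\|\,\hat Q(\cdot\mid X_{\mathrm{pa}(j)})\}\lesssim\kappa:=K\ell/n. \tag{S6}$$
Summing over $j\in W$, the marginals on any ancestral set $W$ satisfy $\mathrm{KL}(Q_W\|\hat Q_W)\lesssim|W|\kappa$.

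*Accuracy of $\tilde g$.* Generate $X\sim Q$ and $\hat X\sim\hat Q$ in topological order, coupling the two conditional laws maximally at each node. For $S\in\mathcal A_s$, the first disagreement within $S$ occurs at a node whose parents agree. Pinsker's inequality and (S6) give $\Pr(X_S\ne\hat X_S)\lesssim s\sqrt\kappa$.

Define $g^*(\hat X)=E\{g(X)\mid\hat X\}$. Then $|g^*|\le1$, and uniformly over $\rho\in\mathcal R$,
$$|E_{\hat Q}(\rho g^*)-\langle\rho,g\rangle|=\big|E[\{\rho(\hat X)-\rho(X)\}g(X)]\big|\lesssim s\sqrt\kappa.$$
With (S4), this shows that the minimum in (6) is $O_p(\varepsilon_0)$. Hence $E_{\hat Q}(r\tilde g)=\theta+O_p(\varepsilon_0)$. The same coupling gives $z:=E_{\hat Q}r=1+O(s\sqrt\kappa)$.

Put $\hat P=r\hat Q/z$. Then $E_{\hat P}\tilde g=\theta+o_p(m^{-1/2})$.

*Transfer from $\hat P$ to $P$.* Condition on sample $B$. For large $m$, Theorem 1 applies to $(\hat Q,\tilde g,\hat P)$ with bound $2L$ and $\Delta_s=0$. If the respondents were drawn from $\hat P$, we would therefore have
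$$\hat\theta-E_{\hat P}\tilde g-\frac1m\sum_i\{f(X_i)-E_{\hat P}f\}=o_p(m^{-1/2}). \tag{S7}$$

Let $r$ be a function of $X_S$, with $S\in\mathcal A_s$. The union $W$ of $S$ with any one questionnaire is ancestral, and $|W|\le k+s$. Applying (S5) to $rQ_W$ and $r\hat Q_W$ gives
$$\mathrm{KL}(P_W\|\hat P_W)\le L\,\mathrm{KL}(Q_W\|\hat Q_W)\lesssim k\kappa.$$
The laws of the whole survey record under $P$ and $\hat P$ thus have divergence $O(mk\kappa)=o(1)$. So (S7) also holds under $P$.

Taking $W=C\cup S$, Pinsker's inequality gives $|E_Pf-E_{\hat P}f|\lesssim\sqrt{k\kappa}=o(m^{-1/2})$. This proves the expansion. Finally, $|f|\le1$ and $f$ is determined by $B$, so coverage follows as in Section S1.3, conditionally on $B$. ∎

### S1.5 Proof of Theorem 3

The protocol discards components in waves, as in distilled sensing (Haupt et al., 2011). We first analyze it with no cap on the number of items. Write $a_J=E_Pg^J$, and call $J$ *null* if $a_J=0$. By (S2), at most $2^s$ sets are non-null, and all of them belong to $\mathcal A_s$.

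*Protocol.* Put $t=4^s$. The sets $J\in\mathcal A_s$ with $w_J\ge1/(mt)$ start as *active*. Let $i_J$ be the least integer $i\ge0$ with $4^itw_J\ge1$.

For each $i\ge0$ with $4^i<m$, wave $i$ uses $m_i=\lceil2^{-i}m/8\rceil$ new respondents. These waves use at most $m/4+\log_4m+1\le m/2$ respondents in all. In wave $i$, each active $J$ with $i<i_J$ is put to
$$N_{Ji}=\lceil2^imtw_J/8\rceil\le m_i$$
respondents, assigned in cyclic order. It is discarded if their mean of $g^J$ is at most $4(Lw_J/N_{Ji})^{1/2}$ in absolute value.

The remaining respondents answer all the surviving sets. The estimator is their mean of $f=\sum_{J\text{ survives}}g^J$.

*Error.* Since $E_Pf^2\le L$, the final mean has conditional variance at most $2L/m$. A set that is never active has $|a_J|\le\sqrt{Lw_J}\le\sqrt{L/(mt)}$.

If $a_J^2\ge512L/(mt)$, then every threshold for $J$ is at most $|a_J|/2$. By Chebyshev's inequality, $J$ is discarded with probability at most
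$$\sum_{i\ge0}\frac{32L}{2^imta_J^2}=\frac{64L}{mta_J^2}.$$
So in every case $|a_J|\Pr(J\text{ does not survive})\lesssim(mt)^{-1/2}$. Summing over the non-null sets,
$$E|\hat\theta-\theta|\lesssim m^{-1/2}+2^s(mt)^{-1/2}\lesssim m^{-1/2}.$$
By Markov's inequality, the error exceeds a suitable $c_L/\sqrt m$ with probability at most $0.025$.

*Length.* Given the past, a null set passes each test with probability at most $1/16$. A respondent in wave $i$ answers at most $1+\sum_JN_{Ji}/m_i$ sets, where the sum is over the sets tested in that wave. Because $mtw_J\ge1$,
$$N_{Ji}/m_i\le\min(1,\,16\cdot4^itw_J).$$
The expected contribution of the null sets, summed over all waves, is thus at most $\sum_i16^{-i}\cdot16\cdot4^it\le22t$. The expected number of null survivors is at most $\sum_J16^{-i_J}\le\sum_Jtw_J\le t$.

No respondent therefore answers more than $1+2^s+N^*$ sets, where $N^*\ge0$ and $EN^*\le23t$. This number exceeds $1000t$ with probability at most $23/999<0.025$. Each set has at most $s$ items. We stop and report zero if the cap would be exceeded, which leaves a total failure probability of at most $0.05$. ∎

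### S1.6 Proof of Theorem 4

All covariates take values $\pm1$. Any $g$ with $|g|\le1$ is realized by $g_1=(1+g)/2$ and $g_0=(1-g)/2$. Any $P\in\mathcal P_s$ is realized by a selection probability proportional to $1/r$.

In each construction, $\theta=0$ when $P=Q$. We use Le Cam's argument in the following form. Suppose a prior puts mass at least $1-\beta$ on laws in $\mathcal P_s$ with $\theta\ge\theta_1$. Suppose the survey record under this mixture is within total variation distance $\upsilon$ of its law under $Q$. Considering the test $1\{\hat\theta\ge\theta_1/2\}$ shows that
$$\sup_{P\in\mathcal P_s}\Pr(|\hat\theta-\theta|\ge\theta_1/2)\ge(1-\upsilon-\beta)/2. \tag{S8}$$

We also use a fact about the majority of an odd number $M$ of independent uniform signs. A given sign is pivotal with probability
$$2^{1-M}\binom{M-1}{(M-1)/2}\ge(2M)^{-1/2},$$
and this probability equals its correlation with the majority.

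**Part (a).** We use a sparse mixture prior, as in Collier et al. (2017) and, for adaptive sampling, Castro (2014). The feature exploited here is that no item can be asked more than $m$ times.

Let $d$ be odd with $s\sqrt k\le d\le s\sqrt k+2$, so that $d\le3xk$. Let $Q$ be uniform and $g$ the majority function. Put
$$u=2\log x\ge2,\qquad a^2=\frac1{4mu},\qquad p=\frac s{20d}\le\frac1{20\sqrt k}.$$
Include each $j$ in $S$ independently with probability $p$, and set $r=\prod_{j\in S}(1+aX_j)$.

For large $c_0$, Chebyshev's inequality gives $s/40\le|S|\le s$ with probability at least $0.9$. On this event $1/2\le r\le2$, because $sa\le1/2$. Now raise the means of the coordinates in $S$ from $0$ to $a$, one at a time. Every intermediate law has density at least $1/2$, so each step increases the mean of $g$ by at least $a(2d)^{-1/2}/2$. Hence, on this event,
$$\theta\gtrsim sa/\sqrt d\gtrsim\{x/(m\log x)\}^{1/2}.$$

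We may suppose that no respondent is asked the same item twice. The answers to item $j$ can then be represented as successive terms of an independent sequence of $m$ signs. Let $\Lambda_j$ be the product of the factors $1+a\cdot(\text{answer})$ over the answers to item $j$. Under $Q$, its running value is a martingale with mean one. The likelihood ratio of the mixture to $Q$ is $\prod_j\{1+p(\Lambda_j-1)\}$.

Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,
$$\mathrm{KL}(Q\,\|\,\text{mixture})\le p^2\sum_jE_Q(\Lambda_j-1)^2=p^2a^2\,E_Q\sum_{\text{questions}}\Lambda_-^2.$$
Here $\Lambda_-$ is the running product for the item being asked, just before the question. There are at most $mk$ questions, so those with $\Lambda_-\le2$ contribute at most $4mk$ to the last sum.

For the other questions, let $\Lambda_j^*$ be the maximum of the partial products along the whole sequence for item $j$. Doob's inequality gives $E_Q(\Lambda_j^*)^u\le4e^{mu^2a^2/2}=4e^{u/8}$. Hence
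$$E_Q\big[(\Lambda_j^*)^2\,1\{\Lambda_j^*>2\}\big]\le2^{2-u}\cdot4e^{u/8}\le16e^{-u/2}=16/x.$$
These questions therefore contribute at most $16md/x\le48mk$ in expectation.

The divergence is thus at most $52p^2a^2mk\le52/(1600u)<0.02$. By Pinsker's inequality, $\upsilon\le0.1$. Applying (S8) with $\beta=0.1$ proves (a).

In the remaining parts, the covariates form $M$ blocks of size $s$, and $W_b$ is the product of the signs in block $b$.

**Part (b).** Let $Q$ be uniform, let $M$ be odd with $\sqrt m\le M\le\sqrt m+2$, and let $g$ be the majority of the $W_b$. Let $P_b$ have $r=1+aW_b$, where $a^2=sM\log M/(4mk)$. This is at most $1/4$ for large $m$. Under $P_b$,
$$\theta\ge\theta_1:=a(2M)^{-1/2}\gtrsim\{s\log m/(mk)\}^{1/2}.$$

Condition on the design. Each respondent is asked at most $k/s$ complete blocks. So there is a set $\mathcal B$ of at least $M/2$ blocks, each asked in full at most $2mk/(sM)$ times. An incomplete block has the same law under $P_b$ as under $Q$.

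Under $Q$, the likelihood ratios of the $P_b$ for $b\in\mathcal B$ are therefore independent. Each has variance at most $\exp\{2a^2mk/(sM)\}=\sqrt M$. The uniform mixture over $\mathcal B$ has $\chi^2$ divergence at most $2/\sqrt M$ from $Q$, so $\upsilon\le1/4$ for large $m$.

Write $F=\{|\hat\theta-\theta|\ge\theta_1/2\}$. The test used for (S8) gives
$$\Pr\nolimits_Q(F)+\frac2M\sum_{b=1}^M\Pr\nolimits_{P_b}(F)\ge\frac34.$$
This holds conditionally on the design, and hence unconditionally. One of these probabilities is therefore at least $1/4$.

**Part (c).** Let $t=\lfloor k/s\rfloor$ and $M=2t+1$. Take $Q$ uniform and $g$ the majority of the $W_b$. A common questionnaire contains at most $t$ complete blocks, so some block $b$ is complete with probability below $1/2$.

Take $r=1+W_b/2$. The answers have the same law as under $Q$ unless block $b$ is complete, so $\upsilon\le1/2$. Also $\theta\ge(2M)^{-1/2}/2\gtrsim(s/k)^{1/2}$. Now apply (S8).

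**Part (d).** Let $t=\lfloor k/s\rfloor$, $M=8mk$ and $\gamma=(16mt)^{-1/4}$. Under $Q$, draw a hidden uniform sign $\xi$. Given $\xi$, the blocks are independent, $E(W_b\mid\xi)=\gamma\xi$, and each block is uniform given $W_b$. Put $g(X)=E_Q(\xi\mid X)$.

The law $P_b$ with $r=1+W_b/2$ has $\theta=\gamma/2$. Let $P'$ be the law obtained from $Q$ by changing the mean of $\xi$ to $\gamma/2$. Outside block $b$, the laws $P_b$ and $P'$ coincide.

At most $mk$ questions are asked. So under $P'$ there is a block $b$ that the survey touches with probability at most $1/8$. For this $b$, the survey records under $P_b$ and $P'$ are within total variation distance $1/8$.

It remains to compare $P'$ with $Q$. Under both, an answer is a fresh uniform sign unless it completes a block. In that case it reveals a fresh sign with conditional mean $\gamma\xi$. Each interview can therefore be simulated from $t$ such signs. Let $K_\pm$ be their joint law given $\xi=\pm1$. The $\chi^2$ divergence for one respondent is
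$$\frac{\gamma^2}{16}\sum\frac{(K_+-K_-)^2}{(K_++K_-)/2}\le\frac{\gamma^2}4\sum\big(\sqrt{K_+}-\sqrt{K_-}\big)^2=\frac{\gamma^2}2\big\{1-(1-\gamma^2)^{t/2}\big\}\le\frac{t\gamma^4}2.$$

The Kullback–Leibler divergence for the whole survey is thus at most $mt\gamma^4/2=1/32$, and the total variation distance is at most $1/8$. Hence $\upsilon\le1/4$ between $P_b$ and $Q$. Applying (S8) with $\theta_1=\gamma/2\gtrsim\{s/(mk)\}^{1/4}$ completes the proof. ∎
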